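# The price of trace norm regularization for multi-task learning with uneven data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boursier, Konobeev and Flammarion bound the mean squared error of trace norm regularization by $\tilde O(rd/m^2)$ for tasks that share an $r$-dimensional subspace of $\mathbb R^d$ and have $m$ samples each. They attribute a factor $d/m$ to their analysis. We show that their bound survives, and becomes tight, when tasks may have between $m$ and $d$ samples. The lower bound holds simultaneously for all regularization levels and all strictly increasing convex spectral penalties. More generally, when the number of tasks is large and a fraction of them is arbitrary, we determine the best error of these penalties up to universal constants. The trace norm attains it.

## 1 Introduction

Multi-task learning pools many small datasets to find a common representation. Trace norm regularization is the standard convex method for linear representations. Boursier et al. (2022) analyzed it with $m<d$ samples per task. For bounded parameters and noise, their guarantee on the mean squared error is $\tilde O(rd/m^2)$, whereas an oracle that knows the representation achieves $r/m$. The guarantee is therefore informative only when $m\gg\sqrt{rd}$.

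Real collections of tasks are uneven: some tasks have more data, some are noisier, and some are unrelated to the rest. This work asks: *how much can such tasks harm the data-scarce ones, and can a better penalty prevent it?*

**Contributions.** We find the exact order of this harm. Its dimension-dependent part is the term of Boursier et al.

**Theorem 1 (informal).** *Suppose that a fraction $\alpha\le1/2$ of the tasks is arbitrary, and that the number of tasks is at least a fixed polynomial in $d$. The best worst-case mean squared error of a convex spectral penalty on the remaining tasks is of order*
$$\min\Big\{1,\ \frac rm+\sqrt{\frac{\alpha r}{m}}+\frac{\alpha rd}{m^2}\Big\}.$$
*The trace norm attains this rate.*

The last term needs no adversary. It appears with Gaussian features, a parameter matrix of rank exactly $r$ and $O(d)$ tasks, if some tasks simply have more samples. The bound of Boursier et al. still holds in that setting, so only its logarithm can be improved there (Section 5).

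Some unevenness is necessary. At $\alpha=0$ the rate is $r/m$, as Boursier et al. expected. Our lower bounds on the last two terms concern penalized least squares and are not information-theoretic.

## 2 Model

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The matrix $M_I$ consists of the columns of $M$ indexed by $I$, and $P_F$ is the orthogonal projector on a subspace $F$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Universal constants $c,c'$ may change between lines, and $c_1$ denotes a sufficiently large one.

**Model.** There are $T\ge d$ tasks. Task $t$ has a feature matrix $X_t$, with one row per sample, and a label vector $y_t$. An unknown set $S$ of $n$ *target tasks* has $m$ samples each, with $r\le m\le d$, and
$$y_t=X_t\theta_t^*+\varepsilon_t\qquad(t\in S).$$
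These tasks follow the assumptions of Boursier et al., with the parameter bound scaled to one.

**Assumption 1 (Random design).** All feature vectors and noise variables of the target tasks are mutually independent. Each feature vector $x$ satisfies $\mathbb E xx^\top=I_d$ and $\mathbb Ee^{\langle u,x\rangle}\le e^{\|u\|^2/2}$ for all $u$. Each noise variable satisfies $\mathbb Ee^{u\varepsilon}\le e^{\sigma^2u^2/2}$ for all $u$, where $\sigma\le1$.

**Assumption 2 (Shared representation).** The matrix $M^*=(\theta_t^*)_{t\in S}$ has rank at most $r$, and $\|\theta^*_t\|\le1$.

The other $K=T-n=\alpha T\le T/2$ tasks are *auxiliary*. Their sample sizes, features and labels are arbitrary and may depend on the target data. We only require $\|y_t\|^2\le E$ for $t\notin S$, where $E=\infty$ is allowed.

**Estimators.** Let $\mathcal W$ be the set of $d\times T$ matrices whose columns $\theta_t$ have norm at most one. We study
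$$\hat M\in\operatorname*{argmin}_{M\in\mathcal W}\ \frac12\sum_{t=1}^T\|y_t-X_t\theta_t\|^2+\Omega(M),\qquad \Delta=\hat M_S-M^*.\tag{1}$$
A penalty is *admissible* if $\Omega(M)=f(s_1,\dots,s_d)$, where the $s_j$ are the singular values of $M$. The function $f:\mathbb R^d\to\mathbb R$ must be convex, invariant under permutations and sign changes, and strictly increasing in each coordinate on $\mathbb R_+^d$. Examples are positive multiples of the Schatten $p$-norms for $1\le p<\infty$, and the matrix elastic net. The choice $\Omega=\lambda\|\cdot\|_*$ is the estimator of Boursier et al., with their regularization parameter multiplied by $mT/2$.

## 3 Related work

Rohde and Tsybakov (2011) obtain the oracle rate for the trace norm when $m\gtrsim d$. With fewer samples, Maurer and Pontil (2013) give an excess risk of order $\sqrt{r/m}$ for Lipschitz losses and many tasks. Boursier et al. (2022) treat the squared loss. Even and Massoulié (2025) consider general convex losses, meet the same requirement $m\gg\sqrt{rd}$, and suggest that it is the cost of the relaxation. We know of no earlier lower bound at this threshold.

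Methods designed for outlying tasks or columns include those of Chen et al. (2016), Duan and Wang (2023) and Huang et al. (2025). The closest negative result is due to Tian et al. (2026), who show that broad families of regularizers pay a dimension-dependent price for contamination. They work in the Gaussian mean model, where each task observes every coordinate. Our mechanism is different and relies on $m\ll d$.

Salakhutdinov and Srebro (2010) observed that non-uniform sampling hurts the unweighted trace norm in matrix completion. Our example with unequal sample sizes is in that spirit. Bellec (2018) proves lower bounds for convex penalties through the noise barrier and the large-signal bias.

Two ideas in our proofs are borrowed. Viewing (1) as ridge regression with a learned kernel goes back to Argyriou et al. (2008). That many small kernel eigenvalues act as an extra ridge penalty is central to benign overfitting (Bartlett et al., 2020; Tsigler and Bartlett, 2023). Here the auxiliary tasks create these eigenvalues, and the target tasks suffer the resulting shrinkage.

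| Reference | Setting | Bound | Type |
|---|---|---|---|
| Maurer and Pontil (2013) | Lipschitz loss, excess risk | $\sqrt{r/m}$ | upper |
| Boursier et al. (2022) | $\alpha=0$ | $rd/m^2$, up to a logarithm | upper |
| Tian et al. (2026) | Gaussian means, worst clean task | $\alpha^2d/m$ | lower |
| **Theorem 2** | $\alpha\le1/2$ | $r/m+\sqrt{\alpha r/m}+\alpha rd/m^2$ | **both** |

*Table 1: Bounds for many tasks. The last three rows give squared errors per task.*

## 4 Bounds on the estimation error

Let $\mathcal R=\inf\sup\mathbb E\|\Delta\|_F^2/T$. The infimum is over all rules that use the data to choose an admissible penalty and a minimizer in (1). The supremum is over all instances of Section 2 with given $r,m,d,T,\alpha,E$.

**Theorem 2.** *If $T\ge c_1d^3\log(2d)$ and $E\in[4m,\infty]$, then*
$$\mathcal R\asymp\min\Big\{1,\ \frac rm+\sqrt{\frac{\alpha r}m}+\frac{\alpha r\min(E,d)}{m^2}\Big\}.$$
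*The upper bound is attained by the trace norm with a deterministic $\lambda$.*

This follows from three results, each of which needs fewer tasks. The two lower bounds use *standard target tasks*. These have $N(0,I_d)$ features, and their parameters are split as evenly as possible among $e_1/2,\dots,e_r/2$.

**Theorem 3 (dimension term).** *Let $K\ge c_1d$, $c_1m\le E\le d/c_1$ and $1\le m'\le d/c_1$. Take standard target tasks with noise uniform on $\{\pm\sigma\}$, where $0\le\sigma^2\le\alpha rE/(c_1m^2)$. Give each auxiliary task $m'$ features from $N(0,I_d)$ and labels uniform on $\{\pm\sqrt{E/m'}\}$, all independent. With probability at least $1-3e^{-K/4}$, every minimizer for every admissible penalty satisfies*
$$\|\Delta\|_F^2\gtrsim\min\{T,\ rKE/m^2\}.$$

**Theorem 4 (noise term).** *Let $T\ge c_1d^2\log(2m)$, and let $k$ be an integer with $c_1r\le k\le\min(K,m/c_1)$. Take standard target tasks with $N(0,\sigma^2)$ noise. Split the auxiliary tasks evenly into $k$ groups, and give each task of group $j$ exactly $m$ copies of the sample $(e_j,2)$. With probability at least $1-e^{-n/200}$, every minimizer for every admissible penalty satisfies*
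$$\|\Delta\|_F^2\gtrsim T\min\{\sigma^2k/m,\ \alpha r/k\}.$$

**Theorem 5 (upper bound).** *Let $T\ge2md$ and $\tau=\sigma\sqrt{mT+d^3\log(2d)}$. With probability at least $1-ce^{-d}$, the following holds for all auxiliary data and all*
$$\lambda\ge c_1\big(\tau+\sqrt{mT}+\sqrt{K\min(E,d)}\big).$$
*Every minimizer for $\Omega=\lambda\|\cdot\|_*$ satisfies*
$$\|\Delta\|_F^2\lesssim\frac{r\lambda^2}{m^2}+\frac{K\tau^2}{\lambda^2}.$$

We prove Theorems 3 and 2 in this section. The other proofs are in Appendix A.

### 4.1 The learned kernel

Let $\hat\theta_t$ be the columns of a minimizer, let $z_t=y_t-X_t\hat\theta_t$, and let $s_1\ge\dots\ge s_d$ be its singular values. Set $s_{d+1}=0$.

**Lemma 6.** *There are a singular value decomposition $\hat M=\sum_js_ju_jv_j^\top$, a matrix $G=\sum_j\gamma_ju_jv_j^\top$ with columns $g_t$ and $\gamma_1\ge\dots\ge\gamma_d\ge0$, and numbers $\mu_t$ such that*
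$$X_t^\top z_t=g_t+\mu_t\hat\theta_t,\qquad0\le\mu_t\le\|y_t\|^2/4,\qquad\mu_t=0\ \text{ if }\|\hat\theta_t\|<1.\tag2$$
*Moreover $\gamma_j>0$ whenever $s_j>0$, and*
$$\hat\theta_t=Dg_t,\qquad\text{where }D=\sum_{j:s_j>0}\frac{s_j}{\gamma_j}u_ju_j^\top.\tag3$$
*If $P_j$ is the projector on $u_1,\dots,u_j$, then*
$$\sum_{j>r}s_j^2\le\|\Delta\|_F^2+K,\qquad\|(I-P_j)M^*\|_F\le\|\Delta\|_F+\sqrt r\,s_{j+1}.\tag4$$

*Proof.* First-order optimality gives the identity in (2) with $G\in\partial\Omega(\hat M)$ and multipliers $\mu_t\ge0$ that vanish on inactive constraints. By Lewis (1995), such a subgradient shares an ordered singular value decomposition with $\hat M$, and $\gamma\in\partial f(s)$. Hence $\gamma_js_j\ge f(s)-f(s-s_je_j)>0$ when $s_j>0$, and (3) follows.

Since $\langle g_t,\hat\theta_t\rangle=g_t^\top Dg_t\ge0$, the inner product of the identity with $\hat\theta_t$ gives
$$\mu_t\le\langle y_t-X_t\hat\theta_t,X_t\hat\theta_t\rangle\le\|y_t\|^2/4.$$

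The first bound in (4) is the Eckart–Young theorem, applied with $M^*$ padded by zero columns. For the second, let $V$ be the projector on the row space of $M^*$. Then $M^*=\hat M_SV-\Delta V$, and $(I-P_j)\hat M_SV$ has rank at most $r$ and norm at most $s_{j+1}$. ∎

When $\mu_t=0$, the column $\hat\theta_t$ is therefore the ridge estimator
$$\theta_D(X_t,y_t)=DX_t^\top(I+X_tDX_t^\top)^{-1}y_t.\tag5$$

The next lemma locates the signal in the spectrum of $D$. Put $\rho=\sqrt{n/r}$ and $p=\#\{j:s_j>\rho/100\}$. Let $J$ be the span of the $u_j$ with $\rho/100<s_j\le100\rho$.

**Lemma 7.** *For standard target tasks with $n\ge r$, suppose that $\|\Delta\|_F^2\le n/10^4$. Then $1\le p\le2\cdot10^4r$ and $\|DP_J\|\le100\rho/\gamma_p$. At least $0.96n$ target tasks are* regular, *meaning that*
$$\mu_t=0,\qquad\|P_J\theta_t^*\|\ge3/8,\qquad\|P_J\hat\theta_t\|\ge1/4.$$

*Proof.* We have $\sum_js_j^2\le T\le2n$. This bounds $p$ from above and shows that at most $2r/10^4$ singular values exceed $100\rho$. As $\|M^*\|^2\le n/(2r)$, their directions carry at most $n/10^4$ of $\|M^*\|_F^2$. By (4), the directions $j>p$ carry at most $4n/10^4$. Thus
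$$\|(I-P_J)M^*\|_F^2+\|\Delta\|_F^2\le6n/10^4.$$
So all but $0.04n$ target tasks have $\|(I-P_J)\theta_t^*\|\le1/8$ and $\|\hat\theta_t-\theta_t^*\|\le1/8$. These tasks are regular, and in particular $p\ge1$. The bound on $DP_J$ holds because $\gamma_j\ge\gamma_p$ for $j\le p$. ∎

### 4.2 Uniform control of the designs

The kernel $D$ depends on the data. We therefore need a bound that holds for all matrices at once, although it may fail on a few tasks for each matrix.

**Lemma 8.** *Let $X_1,\dots,X_N$ be independent standard Gaussian $m\times d$ matrices, with $N\ge500d$. With probability at least $1-e^{-N/4}$, for every $d\times d$ matrix $W$, all but $N/5$ indices $t$ satisfy*
$$\tfrac14\|W\|_F-6\sqrt m\|W\|\le\|WX_t^\top w\|\le2\|W\|_F+6\sqrt m\|W\|\quad\text{for all unit }w\in\mathbb R^m.$$

### 4.3 Proof of Theorem 3

We work on the events of Lemma 8 for the target tasks and for the auxiliary tasks. The matrix $(X_t^\top y_t)_{t\notin S}$ is $\sqrt E$ times a standard Gaussian matrix. We also assume that its norm is at most $3\sqrt{KE}$, which fails with probability at most $e^{-K/2}$. None of these events involves the penalty.

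We may assume that $\|\Delta\|_F^2\le n/10^4$, so that Lemma 7 applies. Set
$$q=2\cdot10^4m\ge p,\qquad P=P_q,\qquad A=\sum_{j>q}s_ju_ju_j^\top,\qquad a=\operatorname{tr}A.$$

**Step 1: the auxiliary tasks force strong regularization.** We show that
$$\gamma_p+a\gtrsim\sqrt{KE}.\tag6$$
Lemma 8 with $W=I-P$ gives a set $O$ of at least $4K/5$ auxiliary tasks on which $\|(I-P)X_t^\top w\|\ge\sqrt d\,\|w\|/8$ for all $w$. By (2), these tasks satisfy
$$\sqrt d\,\|z_t\|/8\le\|(I-P)g_t\|+E/4.$$
Since $\|(I-P)G\|_F\le\sqrt d\,\gamma_p$, we get
$$\Big(\sum_{t\in O}\|z_t\|^2\Big)^{1/2}\le8\gamma_p+2E\sqrt{K/d}.$$
Also $\|\hat M_O\|_*\le\|P\hat M_O\|_*+a\le\sqrt{qK}+a$. Therefore
$$\tfrac45KE\le\sum_{t\in O}\big(\langle y_t,z_t\rangle+\langle X_t^\top y_t,\hat\theta_t\rangle\big)\le\sqrt{KE}\,\big(8\gamma_p+2E\sqrt{K/d}+3\sqrt{qK}+3a\big).$$
Because $c_1m\le E\le d/c_1$, the two middle terms in the bracket sum to at most $\frac25\sqrt{KE}$. This proves (6).

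**Step 2: the target tasks inherit it.** Let $F$ be spanned by $u_1,\dots,u_q,e_1,\dots,e_r$. Apply Lemma 8 with $W=P_F$ and $W=A^{1/2}$, and use $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$. At least $n/2$ regular tasks then satisfy
$$\|X_tP_F\|\lesssim\sqrt m,\qquad X_tAX_t^\top\succeq(a/32-36ms_{q+1})I.$$
For such a task $\hat\theta_t=DX_t^\top z_t$, so
$$\big(I+X_t(I-P)DX_t^\top\big)z_t=\varepsilon_t+X_t(\theta_t^*-P\hat\theta_t).$$
The $\gamma_j$ are nonincreasing, so $(I-P)D\succeq A/\gamma_p$. Since $\theta_t^*-P\hat\theta_t\in F$, it follows that
$$\big(\gamma_p+a/32-36ms_{q+1}\big)\frac{\|z_t\|}{\gamma_p}\le c\sqrt m\,\big(\sigma+\|\theta_t^*-P\hat\theta_t\|\big).$$
On the other hand, $J\subset F$ gives
$$\tfrac14\le\|P_J\hat\theta_t\|\le\|DP_J\|\,\|X_tP_F\|\,\|z_t\|\lesssim\rho\sqrt m\,\frac{\|z_t\|}{\gamma_p}.$$
Combining the two inequalities,
$$\gamma_p+a\lesssim ms_{q+1}+m\rho\big(\sigma+\|\theta_t^*-P\hat\theta_t\|\big).\tag7$$

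**Step 3: conclusion.** One of these tasks has $\|\theta_t^*-P\hat\theta_t\|\le\sqrt{2/n}\,\|M^*-P\hat M_S\|_F$. By (4),
$$\|M^*-P\hat M_S\|_F\le2\|\Delta\|_F+\sqrt r\,s_{q+1},\qquad\sqrt r\,s_{q+1}\le\|\Delta\|_F+\sqrt{rK/m},$$
where the second bound uses $q+1-r\ge m\ge r$. Multiplying (7) by $\sqrt r/m$ and using (6) yields
$$\frac{\sqrt{rKE}}m\lesssim\|\Delta\|_F+\sqrt{rK/m}+\sigma\sqrt T.$$
By assumption, each of the last two terms is at most $c_1^{-1/2}\sqrt{rKE}/m$. They are absorbed when $c_1$ is large. ∎

### 4.4 Proof of Theorem 2

Since $\sigma\le1$, we may use $\sigma=1$ in Theorem 5, so that $\tau^2\asymp mT$. Take
$$\lambda^2=c\big(mT+K\min(E,d)+m\tau\sqrt{K/r}\big).$$
Together with $\|\Delta\|_F^2\le4T$, this gives the upper bound. The failure event contributes $O(e^{-d})=O(r/m)$.

We prove the lower bound one term at a time.

For the first term, take Gaussian features and standard Gaussian noise. Let each $\theta_t^*$ range over $\{\pm1/(2\sqrt m)\}^r\times\{0\}^{d-r}$. Changing one of these $nr$ signs gives a Kullback–Leibler divergence of $1/2$. Assouad's lemma yields $\mathcal R\gtrsim r/m$. We may now assume $m\ge4c_1^2r$, since otherwise this already proves the claim.

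The second term is $O(r/m)$ unless $\alpha m\ge c_1^2r$. In that case apply Theorem 4 with $\sigma=1$ and $k=\lceil\sqrt{\alpha rm}\rceil$. Its auxiliary tasks have $\|y_t\|^2=4m\le E$.

The third term is $O(r/m)$ unless $K\ge c_1d$ and $E'=\min(E,d/c_1)\ge c_1m$. In that case apply Theorem 3 with $E'$ in place of $E$, $m'=m$ and $\sigma=0$. ∎

## 5 Unequal sample sizes: more data can hurt

We now drop all misspecification. In this section every task follows Assumptions 1 and 2, and $M^*$ denotes the full $d\times T$ parameter matrix. The only change from Boursier et al. is that task $t$ has $m_t\in[m,d]$ samples.

**Corollary 9.** *Let $r\le m\le d/c$ and $T\ge cd$, for a large constant $c$.*

*(i) With probability at least $1-cTe^{-c'd}$, the trace norm estimator with $\lambda=c\sqrt{dT}$ satisfies*
$$\|\hat M-M^*\|_F^2\lesssim\frac{rdT}{m^2}\log\frac{dT}m.$$

*(ii) There is an instance with Gaussian features on which, with probability at least $1-3e^{-T/10}$, every minimizer for every admissible penalty satisfies*
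$$\|\hat M-M^*\|_F^2\gtrsim\min\{T,\ rdT/m^2\}.$$

*Proof.* For (ii), use Theorem 3 with $K=\lfloor T/2\rfloor$, $m'=E=\lfloor d/c_1\rfloor$ and noiseless target tasks. The auxiliary tasks then have parameter zero and noise uniform on $\{\pm1\}$, so the whole instance satisfies the assumptions.

Part (i) is the argument of Boursier et al. With probability at least $1-Te^{-d}$, every task has $\|\varepsilon_t\|^2\le8d$. Conditionally on such noise, a net argument gives $\|(X_t^\top\varepsilon_t)_t\|\le\lambda/2$ with probability at least $1-e^{-T}$.

Write $\Delta=\hat M-M^*=\Delta_1+\Delta_2$, where $\Delta_2$ is the part orthogonal to both the row and column spaces of $M^*$. Optimality gives
$$\sum_t\|X_t(\hat\theta_t-\theta^*_t)\|^2\le\lambda\big(3\|\Delta_1\|_*-\|\Delta_2\|_*\big)\le3\lambda\sqrt{2r}\,\|\Delta\|_F.$$
In particular, $\Delta$ lies in the cone $\|\Delta_2\|_*\le3\|\Delta_1\|_*$, and its columns have norm at most 2. Apply the restricted strong convexity lemma of Boursier et al. (their Section 4.1) to the first $m$ samples of each task. It states that, with probability at least $1-cTe^{-c'd}$ and uniformly over such $\Delta$, the left side is at least
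$$c'm\|\Delta\|_F^2-c\,\frac{rd(d+T)}m\log\frac{dT}m.$$
Solving for $\|\Delta\|_F$ gives (i). ∎

The failure also occurs when all tasks have the same noise. In Theorem 3, take $\sigma=1$, $m'=E=\lfloor d/c_1\rfloor$ and $m^2\le\alpha rE/c_1$. The mean squared error on the scarce tasks is then bounded below by a constant. If we discard all but $m$ samples of each task, Theorem 5 with $K=0$ gives $O(r/m)$ for large $T$. For example, with $r=1$ and $m\asymp d^{1/4}$, giving extra data to a fraction $O(d^{-1/2})$ of the tasks turns a vanishing error into a constant one, however the penalty is retuned.

## 6 Conclusion

With a constant fraction of uneven tasks, convex spectral regularization of the pooled squared loss needs order $\sqrt{rd}$ samples per scarce task. The rate $rd/m^2$ is exact for $\sqrt{rd}\le m\le(rd^2)^{1/3}$, and $\sqrt{r/m}$ is exact from there up to $m=d$. The dependence on $d$ comes entirely from the label energy $E$. It disappears when $E=O(m)$, even for adversarial features.

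Our upper bound tunes $\lambda$ using $K$ and $E$. With noise, we prove it sharp only for a number of tasks polynomial in $d$. We leave open whether order $d$ tasks suffice, as they do in Theorem 3.

## Appendix A. Proofs

We use the standard fact that the singular values of a standard Gaussian $N\times k$ matrix, with $N\ge k$, lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

### A.1 Proof of Lemma 8

Let $\nu=\lceil N/10\rceil$, and fix a $1/8$-net of the unit sphere of $\mathbb R^m$ with at most $17^m$ points. Choose a set of $\nu$ indices and a net point $w_t$ for each of them. The matrix $\Gamma=(X_t^\top w_t)_t$ is standard Gaussian of size $d\times\nu$.

With probability at least $1/2$, the singular values of $\Gamma$ lie in $[\sqrt\nu/2,3\sqrt\nu/2]$. By Gaussian isoperimetry, $\Gamma$ is within Frobenius distance $5\sqrt{m\nu}$ of a matrix with this property, except with probability $e^{-12.5m\nu}$. On that event, for every $W$,
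$$L:=\tfrac12\|W\|_F-5\sqrt m\|W\|\ \le\ \frac{\|W\Gamma\|_F}{\sqrt\nu}\ \le\ \tfrac32\|W\|_F+5\sqrt m\|W\|=:U.$$
There are at most $2^N17^{m\nu}\le e^{10m\nu}$ choices. So the display holds for all of them with probability at least $1-e^{-N/4}$.

For any $W$, fewer than $\nu$ indices can then have a net point with $\|WX_t^\top w\|>U$. Likewise, fewer than $\nu$ can have one with $\|WX_t^\top w\|<L$. For all other indices, the supremum over the sphere is at most $8U/7$ and the infimum is at least $L-U/7$. These bounds imply the claim. ∎

### A.2 Proof of Theorem 4

We first show that ridge regression with a fixed kernel must either shrink the signal or fit the noise.

**Lemma 10.** *Let $X$ be a standard Gaussian $m\times d$ matrix, with $m$ larger than a universal constant. Let $y=X\theta+\varepsilon$ with independent noise $\varepsilon\sim N(0,\sigma^2I)$. Let $D\succeq0$ be deterministic, and let $J$ be spanned by at most $m/2$ of its eigenvectors. Suppose that $D$ has at least $\ell$ eigenvalues of size at least $\delta\ge0$ on $J^\perp$, where $1\le\ell\le m/16$. Then, with probability at least $1/3$,*
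$$\|\theta_D(X,y)-\theta\|\gtrsim\min\Big\{\sigma\sqrt{\ell/m},\ \ \|P_J\theta\|\Big(1+\frac{m\|DP_J\|}{1+m\delta}\Big)^{-1}\Big\}.$$

*Proof.* By rotation invariance, take $D$ diagonal. Partition the coordinates into $J$, the set $H$ of the $\ell$ largest entries outside $J$, and the rest $R$. Subscripts denote the corresponding blocks. The claimed bound increases with $\delta$, so we may let $\delta$ be the smallest entry of $D_H$. Write $\hat\theta=\theta_D(X,y)$ and $a=\operatorname{tr}D_R$.

Since $\|D_R\|\le\delta$, Bernstein's inequality on a $1/4$-net gives, with probability at least $1-2e^{-m}$,
$$\|X_RD_RX_R^\top-aI\|\le c\big(\sqrt{ma\delta}+m\delta\big)\le a/2+c_2m\delta,\tag8$$
where $c_2\ge1$ is universal.

*Case 1: $1+a\ge4c_2m\delta$.* Let $B=I+X_{J^c}D_{J^c}X_{J^c}^\top$. On (8),
$$B\succeq\tfrac14(1+a)I\succeq\tfrac18(1+m\delta)I.$$
The residual $z=y-X\hat\theta$ satisfies $\hat\theta_J=D_JX_J^\top z$ and $Bz=y-X_J\hat\theta_J$. Eliminating $z$ gives
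$$(I+D_JX_J^\top B^{-1}X_J)(\hat\theta_J-\theta_J)=-\theta_J+D_JX_J^\top B^{-1}(X_{J^c}\theta_{J^c}+\varepsilon).$$
Replacing $X_J$ by $-X_J$ changes the sign of the last term. It preserves the joint law, the event (8) and the event $\|X_J\|\le3\sqrt m$. So with probability at least $1/3$, both events hold and the right side has norm at least $\|\theta_J\|$. The matrix on the left then has norm at most $1+72m\|D_J\|/(1+m\delta)$, which proves the claim.

*Case 2: $1+a<4c_2m\delta$.* Now let $B=I+X_{H^c}D_{H^c}X_{H^c}^\top$ and $\Sigma=X_H^\top B^{-1}X_H$. On (8), at least $m-\dim J\ge m/2$ eigenvalues of $B$ are at most $7c_2m\delta$. Their eigenspace is independent of $X_H$.

With probability $1-O(e^{-c'm})$, the projection of $X_H$ on this eigenspace has smallest singular value at least $\sqrt m/4$, and $\|X_H\|_F\le3\sqrt{m\ell}$. Then $\Sigma\succeq D_H^{-1}/(112c_2)$. The same elimination as in Case 1 gives $\hat\theta_H=Ly$, where $L=(D_H^{-1}+\Sigma)^{-1}X_H^\top B^{-1}$. Consequently
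$$\|L\|_F\|X_H\|_F\ge\operatorname{tr}(LX_H)=\operatorname{tr}\big((D_H^{-1}+\Sigma)^{-1}\Sigma\big)\gtrsim\ell,$$
and so $\|L\|_F\gtrsim\sqrt{\ell/m}$.

Given $X$, the vector $\hat\theta_H-\theta_H$ is Gaussian with covariance $\sigma^2LL^\top$. For independent standard normals $\zeta_i$ and weights $a_i\ge0$ summing to one,
$$\mathbb P\Big(\sum_ia_i\zeta_i^2\le\tfrac1{16}\Big)\le e^{1/2}\prod_i(1+16a_i)^{-1/2}\le\sqrt{e/17}<\tfrac12.$$
By Anderson's inequality, a nonzero mean can only decrease the probability of a centered ball. Hence $\|\hat\theta_H-\theta_H\|\ge\sigma\|L\|_F/4$ with conditional probability at least $1/2$. ∎

We now prove the theorem. Let $\xi=c'\min\{\sigma^2k/m,\alpha r/k\}$ with $c'$ small. For deterministic $D\succeq0$, let $\chi_t(D)$ be the indicator of $\|\theta_D(X_t,y_t)-\theta_t^*\|^2\ge\xi$, and let $\pi_t(D)=\mathbb E\chi_t(D)$.

After multiplication by $\det(I+X_tDX_t^\top)^2$, this inequality is polynomial in $D$, of degree at most $2m$. By Warren's (1968) bound, $n\ge d^2$ such polynomials in $d^2$ variables have at most $(cmn/d^2)^{d^2}$ sign patterns. Symmetrization and the maximal inequality for finite classes give
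$$\mathbb E\sup_{D\succeq0}\sum_{t\in S}\big(\pi_t(D)-\chi_t(D)\big)\lesssim\sqrt{nd^2\log(cmn/d^2)}.$$
For large $c_1$ this expectation is at most $n/20$. By the bounded differences inequality, with probability at least $1-e^{-n/200}$,
$$\sum_{t\in S}\chi_t(D)\ge\sum_{t\in S}\pi_t(D)-n/10\qquad\text{for all }D\succeq0.\tag9$$

Take any minimizer and its kernel $D$. We may assume that Lemma 7 applies. An auxiliary task of group $j$ has $X_t^\top z_t=m(2-\langle\hat\theta_t,e_j\rangle)e_j$, where the coefficient is at least $m$, and it has $\mu_t\le m$. Choose a unit vector $u\in\operatorname{span}(e_1,\dots,e_k)$ orthogonal to $u_1,\dots,u_{k-1}$. By (2),
$$m\sqrt{K/(2k)}\le\Big(\sum_{t\notin S}\langle u,X_t^\top z_t\rangle^2\Big)^{1/2}\le\gamma_k+ms_k.$$

We have $p\le k/2$. On $J^\perp$, the kernel therefore has $\ell=k-p\ge k/2$ eigenvalues of size at least $\delta=s_k/\gamma_p$. Moreover,
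$$\frac{1+m\delta}{m\|DP_J\|}\ge\frac{\gamma_p+ms_k}{100m\rho}\gtrsim\sqrt{\alpha r/k}.$$
Lemma 10 thus gives $\pi_t(D)\ge1/3$ for each regular task.

By (9), at least $0.22n$ tasks have $\chi_t(D)=1$, and at least $0.18n$ of them are regular. For these, (5) shows that $\|\hat\theta_t-\theta_t^*\|^2\ge\xi$. ∎

### A.3 Auxiliary lemmas for Theorem 5

Assume $T\ge2md$, and put $\nu=\lceil n/m\rceil\ge d$.

**Lemma 11.** *Fix $k>0$. With probability at least $1-2e^{-\nu}$, for every $W$ with $\|W\|\le1$ and $\|W\|_F^2\le k$, all but $\nu$ target tasks satisfy*
$$\big|\|X_tWw\|-\sqrt m\|Ww\|\big|\le c\big(\sqrt k+\sqrt{\log(em)}\big)\|w\|\qquad\text{for all }w.$$

*Proof.* Let $Z_t(v)=\big|\|X_tv\|-\sqrt m\|v\|\big|$. For independent isotropic sub-Gaussian rows, $\|Z_t(v)-Z_t(v')\|_{\psi_2}\lesssim\|v-v'\|$ (Vershynin, 2018, Theorem 9.1.3).

Fix $I\subset S$ of size $\nu$. Let $\mathcal V$ be the set of matrices $V=(v_t)_{t\in I}$ with $\|v_t\|\le1$ and $\|V\|_*\le\sqrt{\nu k}$. By independence, the process
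$$Y(V)=\sum_{t\in I}\big(Z_t(v_t)-\mathbb EZ_t(v_t)\big)$$
has increments of $\psi_2$-norm $O(\|V-V'\|_F)$, and $Y(0)=0$.

Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) then gives $\sup_{\mathcal V}Y\lesssim\omega+x\sup_{\mathcal V}\|V\|_F$ with probability at least $1-2e^{-x^2}$. Here $\omega$ is the Gaussian width of $\mathcal V$, which is at most $\sqrt{\nu k}(\sqrt d+\sqrt\nu)\le2\nu\sqrt k$.

Take $x^2=2\nu\log(em)$ and a union bound over the at most $(em)^\nu$ sets $I$. Since $\mathbb EZ_t(v_t)\lesssim1$, we obtain
$$\sum_{t\in I}Z_t(v_t)\le c\nu\big(\sqrt k+\sqrt{\log(em)}\big)\qquad\text{for all }I\text{ and }V\in\mathcal V.$$
If $\nu$ tasks violated the claim at unit vectors $w_t$, then $V=(Ww_t)_t$ would belong to $\mathcal V$ and contradict this bound. ∎

Fix $c_0$ such that $\mathbb P(\|X_t\|>c_0\sqrt d)\le e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Let $S_0=\{t\in S:\|X_t\|\le c_0\sqrt d\}$ and $R_t(A)=(I+X_tAX_t^\top)^{-1}$. We will use the following bound for a sub-Gaussian variable $\zeta$ with variance proxy $v$:
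$$\mathbb Ee^{s\zeta^2}\le(1-2sv)^{-1/2}\qquad(0\le2sv<1).\tag{10}$$

**Lemma 12.** *With probability at least $1-ce^{-d}$, for all $0\preceq A\preceq I$,*
$$\big\|\big(X_t^\top R_t(A)\varepsilon_t\big)_{t\in S_0}\big\|\lesssim\tau.$$

*Proof.* Assume $\sigma>0$. With probability at least $1-2e^{-d}$, we have $\sum_{t\in S}\|X_tu\|^2\lesssim mT$ for all unit $u$. Condition on such features.

For fixed $A$ and unit $u$, the variables $\zeta_t=\langle R_t(A)X_tu,\varepsilon_t\rangle$, $t\in S_0$, are independent. They have variance proxies $v_t=\sigma^2\|X_tu\|^2\le v:=c_0^2\sigma^2d$. By (10) with $s=1/(4v)$,
$$\mathbb P\Big(\sum_t\zeta_t^2>2\sum_tv_t+4vx\Big)\le e^{-x}.$$
Take $x=cd^2\log(2d)$. A union bound then covers a $1/2$-net of vectors $u$ and a $d^{-3/2}$-net, in operator norm, of matrices $A$. This proves the claim on the net.

Finally, $\|R_t(A)-R_t(A')\|\le\|X_t\|^2\|A-A'\|$, so moving to the net changes column $t$ by at most $c_0^3\|\varepsilon_t\|$. By (10), $\sum_t\|\varepsilon_t\|^2\le8\sigma^2mT$ with probability at least $1-e^{-d}$. The total change is thus $O(\tau)$. ∎

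### A.4 Proof of Theorem 5

Fix a small universal constant $\eta\le1/80$. The constant $c_1$ is chosen afterwards. If $m=O(r)$, the claim follows from $\|\Delta\|_F^2\le4T$. We may therefore assume that $r\le\eta m$, and that the bound in Lemma 11 with $k=2\eta m$ is at most $\sqrt m\|w\|/2$.

Target labels have variance proxy at most 2, so (10) gives $\mathbb P(\|y_t\|^2>16m)\le e^{-m}$. The expected number of target tasks with $\|y_t\|^2>16m$ or $t\notin S_0$ is thus at most $2ne^{-m}\le\nu$. By Chernoff's bound, there are at most $3\nu$ of them with probability at least $1-e^{-\nu}$. By (10) again, $\sum_{t\in S}\|y_t\|^2\le16mT$ with probability at least $1-e^{-d}$.

We work on these events and those of Lemmas 11 and 12. They involve only the target data.

**Step 1: the kernel has small trace.** For the trace norm, $\|G\|\le\lambda$ and $D=(\hat M\hat M^\top)^{1/2}/\lambda$. Compare the objective at $\hat M$ with its value at zero, and with its value after only the target columns are set to zero. This gives
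$$\lambda\|\hat M\|_*\le8mT+\min\{KE/2,\ \lambda\sqrt{Kd}\}.$$
Hence $\operatorname{tr}D\le\eta^2$ when $c_1$ is large.

Let $P$ project on the eigenvectors of $D$ with eigenvalue above $\eta/m$, and let $A=(I-P)D$. Let $F$ be the sum of the ranges of $P$ and $M^*$. Then $\dim F\le2\eta m$.

Apply Lemma 11 to $P_F$ and to $(mA/\eta)^{1/2}$. We obtain a set $\mathcal G\subset S_0$, containing all but $5\nu$ target tasks, on which $\mu_t\le4m$ and
$$\tfrac12\sqrt m\|h\|\le\|X_th\|\le\tfrac32\sqrt m\|h\|\ \ (h\in F),\qquad\|X_tA\|\le\frac{2\eta}{\sqrt m},\qquad\tfrac12I\preceq R_t(A)\preceq I.\tag{11}$$

**Step 2: one task.** Fix $t\in\mathcal G$ and omit the index. Put
$$h=P\hat\theta-\theta^*\in F,\qquad b=(I-P)\hat\theta,\qquad R=R_t(A),\qquad\xi=X^\top R\varepsilon.$$
By (2) and (3), $b=AX^\top z-\mu Ab$. Thus $\|b\|\le\|AX^\top z\|$. Substituting in $z=\varepsilon-Xh-Xb$ gives
$$z=R(\varepsilon-Xh+\mu XAb),\qquad\|\mu XAb\|\le8\eta\sqrt m\|b\|.\tag{12}$$
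It follows that $\|b\|\le\|A\xi\|+3\eta\|h\|+16\eta^2\|b\|$, and so
$$\|b\|\le2\|A\xi\|+6\eta\|h\|.\tag{13}$$

If $\mu>0$, then $\|\hat\theta\|=1$ and $\langle h,\hat\theta\rangle=1-\langle\theta^*,\hat\theta\rangle-\|b\|^2\ge-\|b\|^2$. In all cases, (2) therefore gives
$$\langle Xh,z\rangle\ge\langle h,g\rangle-4m\|b\|^2.$$
By (11) and (12), we also have
$$\langle Xh,z\rangle\le\langle h,\xi\rangle-\frac m8\|h\|^2+12\eta m\|h\|\|b\|.$$
Finally, (13) implies
$$4\|b\|^2+12\eta\|h\|\|b\|\le5\|b\|^2+36\eta^2\|h\|^2\le40\|A\xi\|^2+396\eta^2\|h\|^2.$$
As $396\eta^2\le1/16$, these three inequalities yield
$$\frac m{16}\|h\|^2\le\langle h,\xi\rangle-\langle h,g\rangle+40m\|A\xi\|^2.\tag{14}$$

**Step 3: summing over tasks.** Let $H$ and $\Xi$ have columns $h_t$ and $\xi_t$ for $t\in\mathcal G$. Lemma 12 gives
$$|\langle H,\Xi\rangle|\lesssim\tau\sqrt{\dim F}\,\|H\|_F,\qquad\|A\Xi\|_F\lesssim\tau\|A\|_F.$$
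Let $V$ be the projector on the row space of $M^*_{\mathcal G}$. Then $H(I-V)=PDG_{\mathcal G}(I-V)$. Since $PD\succeq0$, this matrix has a nonnegative inner product with $G_{\mathcal G}$. Hence
$$-\langle H,G_{\mathcal G}\rangle\le-\langle HV,G_{\mathcal G}\rangle\le\lambda\sqrt r\,\|H\|_F.$$

Sum (14), solve for $\|H\|_F$, and use (13) with $\hat\theta_t-\theta_t^*=h_t+b_t$. The target tasks outside $\mathcal G$ contribute at most $20\nu\lesssim\lambda^2/m^2$. We obtain
$$\|\Delta\|_F^2\lesssim\frac{r\lambda^2}{m^2}+\tau^2\Big(\frac{r+\operatorname{rank}P}{m^2}+\|A\|_F^2\Big).$$
By (4),
$$\frac{\eta^2\operatorname{rank}P}{m^2}+\|A\|_F^2=\sum_j\min\Big(\frac{s_j}\lambda,\frac\eta m\Big)^2\le\frac{r\eta^2}{m^2}+\frac{\|\Delta\|_F^2+K}{\lambda^2}.$$
Since $\tau\le\lambda$, it follows that
$$\|\Delta\|_F^2\lesssim\frac{r\lambda^2}{m^2}+\frac{\tau^2}{\lambda^2}\big(\|\Delta\|_F^2+K\big).$$
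The hidden constant does not depend on $c_1$, and $\tau/\lambda\le1/c_1$. The term in $\|\Delta\|_F^2$ on the right is therefore absorbed for large $c_1$. ∎
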